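# Averaging Iterates Cannot Replace Averaging Gradients in Distributed Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Machines that learn related tasks from streams of samples can cooperate by averaging their gradients or their iterates. We determine, up to universal constants and on every task graph, the best error achievable by averaging iterates. It is a clustering cost, and at high accuracy it equals the error of learning without communication. This holds for adaptive weights and stepsizes, on smooth problems where averaging gradients needs only the square root of the local sample size. In particular, the stochastic proximal update of Wang, Wang, Kolar and Srebro (2018) does not achieve the sample saving conjectured for it. On the complete graph, its accelerated version needs the geometric mean of the local and centralized sample sizes, up to a logarithm.

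## 1 Introduction

We study $m$ machines, each of which receives samples from its own distribution and must output its own predictor. A weighted graph says which predictors are expected to be close. Wang et al. (2018) showed that such a graph reduces the number of samples per machine from the local sample complexity $n_L$ to a centralized sample complexity $n_C$, which can be up to $m$ times smaller.

They gave two ways to distribute the work. In the first, each machine moves along a weighted average of the gradients of all machines. In the second, it averages its neighbors' iterates and takes a local step. Both need only $O(n_C)$ samples if the samples are stored and reused. With fresh samples in every step, sample efficiency was proved for gradient averaging. For iterate averaging, Wang et al. conjectured a sample complexity $n_S\in(n_C,n_L)$.

The question extends beyond one update. Decentralized SGD, FedAvg (McMahan et al., 2017), pFedMe (Dinh et al., 2020), and clustered training (Mansour et al., 2020) with fine-tuning are, in their basic forms, all built from local steps and convex combinations of models. We analyze every streaming method built from these operations, and prove three results.

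1. On every graph, the best error of such a method is given, up to universal constants, by an explicit clustering cost (Theorem 1).
2. Once the target error is small compared with the allowed dissimilarity between neighbors, every such method needs $\Omega(n_L)$ samples. On the complete graph, this remains true with unlimited communication and a memory of a small constant times $n_C$ samples (Theorem 2).
3. Momentum recovers part of the saving. On the complete graph, the accelerated update has sample complexity $\widetilde\Theta(\sqrt{n_Cn_L})$ (Theorem 3).

Earlier lower bounds are mostly of two kinds. Those of the first kind apply to both forms of averaging, and so cannot separate them. Hanzely et al. (2020) and Sadiev et al. (2021) bound the communication needed to optimize the regularized objective, and Kluger et al. (2026) treat linear-span methods for consensus. Chen et al. (2021) give minimax bounds for strongly convex personalized learning. Even et al. (2022) bound the gain of an agent by the number of agents similar to it, and attain this gain by weighting gradients.

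Bounds of the second kind concern a particular averaging rule for a single shared predictor, such as one-shot averaging (Shamir et al., 2014) or local SGD with a constant stepsize (Woodworth et al., 2020; Glasgow et al., 2022). These are the closest to our work, and we use their observation that noise in a local iterate causes a bias that averaging cannot remove. In their smooth settings, averaging after every gradient step eliminates this bias. We show that with personalized predictors no schedule eliminates it. We know of no earlier lower bound of this kind for the whole class of iterate-averaging methods.

**Notations** Matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$-th basis vector. We write $\operatorname{prox}_{\alpha f}(w)=\arg\min_{w'}f(w')+\|w'-w\|^2/(2\alpha)$. The symbols $O,\Omega,\Theta$ hide universal constants, and a tilde also hides a logarithm.

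## 2 Averaging schemes for multi-task learning

Machine $i$ draws independent samples from $\mathcal D_i$. The loss $\ell(w,z)$ is convex and $L$-Lipschitz in $w\in\mathbb R^d$. Except in Theorem 3, it is also $\beta$-smooth. For $\mathbf W=[w_1,\dots,w_m]$, let $F(\mathbf W)=\frac1m\sum_iF_i(w_i)$, where $F_i(w)=\mathbb E_{z\sim\mathcal D_i}\ell(w,z)$. Given symmetric weights $a_{ik}\ge0$, the comparison class is

$$\Omega=\Big\{\mathbf W:\ \max_i\|w_i\|\le B,\quad \sum_{i\ne k}\frac{a_{ik}}2\|w_i-w_k\|^2\le S^2\Big\}.$$

The *error* of an output $\mathbf W$ is $\mathbb EF(\mathbf W)-\min_\Omega F$. Worst cases are taken over the dimension, the loss and the distributions.

Let $0=\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the graph Laplacian $\mathbf L$. For a target error $\varepsilon$, the two sample sizes of Wang et al. (2018) are

$$n_L=\frac{L^2B^2}{\varepsilon^2},\qquad n_C=\frac{n_L}m\sum_{j=1}^m\frac1{1+\lambda_jmB^2/S^2}.$$

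We measure the allowed distance between neighboring predictors by

$$s=\min\Big\{B,\ S\Big/\sqrt{\textstyle\sum_{i\ne k}a_{ik}}\Big\}.$$

Our running example is the complete graph with unit weights and $S^2=m(m-1)s^2$. If $s\ge B/\sqrt m$, it has $n_C=\Theta(L^2s^2/\varepsilon^2)$.

**The two updates** Let $\widehat F_i^t$ be the average loss on $b$ fresh samples of machine $i$, and let $\eta,\tau$ be regularization parameters. The stochastic updates (10) and (11) of Wang et al. (2018) are

$$w_i^t=w_i^{t-1}-\alpha\sum_k\big[(\mathbf I+\tfrac\tau\eta\mathbf L)^{-1}\big]_{ki}\nabla\widehat F_k^t(w_k^{t-1}),\tag{1}$$

$$w_i^t=\operatorname{prox}_{\alpha\widehat F_i^t}\Big(\sum_k\mu_{ki}w_k^{t-1}\Big),\qquad \boldsymbol\mu=\mathbf I-\alpha(\eta\mathbf I+\tau\mathbf L).\tag{2}$$

By their Theorem 3, the accelerated form of (1) needs $O(n_C+\sqrt{\beta B^2/\varepsilon})$ samples per machine, even with $b=1$. In (2) we take $\alpha\le1/(\eta+\tau\lambda_m)$, which includes their choice of stepsize. The weights used by each machine are then nonnegative and sum to at most one.

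**Averaging schemes** An averaging scheme maintains a collection of iterates in $\mathbb R^d$, initially $\{0\}$. It enlarges the collection by finitely many operations of two types.

- *Averaging:* add a convex combination of existing iterates.
- *Local step:* choose a machine, a convex combination $f$ of the losses of the samples it holds, and an iterate $w$. Add $w-\alpha\nabla f(w)$ for some $\alpha\in[0,2/\beta]$, or $\operatorname{prox}_{\alpha f}(w)$ for any $\alpha\ge0$.

Each output predictor is a convex combination of iterates. All choices may be random and may depend on the data. Since $0$ is an iterate, weight decay and projection onto a ball centered at zero are allowed. Update (2) is an averaging scheme. Update (1) in general is not, because it adds to one iterate a gradient evaluated at another.

**Access to samples** We use two models, each with at most $n$ samples per machine.

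- In the *minibatch model*, every machine draws $b_r$ fresh samples in round $r$, where $\sum_rb_r\le n$. It may perform any number of operations on the iterates of all machines from earlier rounds and on its own iterates from this round. It then discards the samples.
- In the *buffer model* with capacity $K$, every machine receives one sample at each time $1,\dots,n$ and holds at most $K$ samples at once. Discarded samples are lost. Any number of operations may be performed between arrivals, and every iterate is available to all machines immediately.

Neither model restricts communication to the edges of the graph.

## 3 The limits of averaging iterates

### 3.1 The optimal error on every graph

For a partition $\mathcal P$ of the machines, let $\bar w_C$ be the mean of the predictors in a cluster $C\in\mathcal P$. Define

$$\operatorname{cost}(\mathbf W,\mathcal P)=\frac1m\sum_{C\in\mathcal P}\sum_{i\in C}\left(\frac{LB}{\sqrt{n|C|}}+\beta\|w_i-\bar w_C\|^2\right),\qquad \Psi=\max_{\mathbf W\in\Omega}\min_{\mathcal P}\operatorname{cost}(\mathbf W,\mathcal P),$$

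where $\Omega$ is taken in dimension $d=m$.

**Theorem 1.** *For every weighted graph, every $S\ge0$, every $n\ge1$ and every $\beta\ge L/B$, the smallest worst-case error of an averaging scheme in the minibatch model is*

$$\Theta\left(\min\left\{\frac{LB}{\sqrt n},\ \Psi+\frac{\beta B^2}n\right\}\right).$$

The first term is attained by local learning. The second is attained by drawing a random partition, running minibatch SGD in each cluster, and taking one final gradient step on each machine. No adaptive choice of weights or stepsizes improves on the better of these two methods by more than a constant factor.

On the complete graph,

$$\Psi=\Theta\left(\min\left\{\frac{LB}{\sqrt n},\ \beta s^2+\frac{LB}{\sqrt{mn}}\right\}\right).$$

For the upper bound, use singletons or a single cluster. For the lower bound, take $w_i=se_i$. In comparison, the centralized guarantee is $O(Ls/\sqrt n+LB/\sqrt{mn})$. There the cost of dissimilarity decays with $n$, whereas an averaging scheme must either pay $\beta s^2$ or give up the benefit of cooperation.

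### 3.2 When averaging saves no samples

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds on every weighted graph. If $0<\varepsilon\le c\min\{\beta s^2,Ls\}$, then every averaging scheme with worst-case error at most $\varepsilon$ needs $n\ge cn_L$. This holds in the minibatch model, and in the buffer model with $K\le cL^2s^2/\varepsilon^2$.*

**The conjecture** Local learning is a single step of (2). So with optimally tuned parameters, Theorem 2 gives $n_S=\Theta(n_L)$, however small $n_C/n_L$ is. The conjectured saving therefore fails for (2). If the losses are only assumed Lipschitz, Theorem 1 with large $\beta$ gives the same conclusion even for $S=0$.

**Size of the gap** Take the complete graph with $m\ge B^2/s^2$, $\beta=L/B$ and $\varepsilon=cLs^2/B$. Averaging gradients needs $O(LB/\varepsilon)$ samples per machine. Every averaging scheme in the minibatch model needs $\Omega((LB/\varepsilon)^2)$.

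**Memory** With a buffer of $O(n_C)$ samples, an averaging scheme can store its whole sample and run the batch version of (2). It then needs only $O(n_C)$ samples (Wang et al., 2018, Corollary 2 and Section 3.2). On the complete graph with $s\ge B/\sqrt m$, Theorem 2 shows that shrinking this buffer by a constant factor raises the sample complexity to $\Omega(n_L)$.

**Idea of the lower bounds** The hard loss has one coordinate that must travel a distance of order $B$. It can move only at iterates that are both personalized and nearly free of noise. We attach to each iterate a probability distribution recording which samples it depends on and when they were used. A personalized iterate puts constant mass on the samples of a few machines, and an iterate with little noise spreads its mass over many samples. Together, these force the mean time of use to lag behind the present. Each step that makes progress then advances this mean time by a proportional amount. The mean time is linear under averaging and never exceeds $n$, which bounds the total progress. Appendix A gives the details.

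## 4 Adding momentum

Momentum uses a negative weight, so the preceding bounds do not apply to it. Wang et al. (2018) ran an accelerated form of (2) in their experiments. Their acceleration scheme (Algorithm 1), applied to (2), starts from $w_i^0=y_i^1=0$ and iterates

$$w_i^t=\operatorname{prox}_{\alpha\widehat F_i^t}\Big(\sum_k\mu_{ki}y_k^t\Big),\qquad y_i^{t+1}=w_i^t+\frac{1-\sqrt{\alpha\eta}}{1+\sqrt{\alpha\eta}}\,(w_i^t-w_i^{t-1}),\tag{3}$$

with $\alpha=1/(\eta+\tau\lambda_m)$. It outputs $\mathbf W^T$ after $n=bT$ samples per machine.

**Theorem 3.** *Consider convex $L$-Lipschitz losses on the complete graph, with $B/\sqrt m\le s\le B/2$ and $0<\varepsilon\le Ls/4$. Every choice of $\eta>0$, $\tau\ge0$, $b$ and $T$ for which (3) has worst-case error at most $\varepsilon$ satisfies*

$$n\ge\frac{L^2Bs}{192\,\varepsilon^2}=\Omega(\sqrt{n_Cn_L}).$$

*Some choice attains error $\varepsilon$ with $n=O(\sqrt{n_Cn_L}\log(LB/\varepsilon))$.*

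On this graph the accelerated method thus has the intermediate behavior that was conjectured. Momentum, which was introduced to save communication, is also what allows it to save samples. Table 1 collects the results.

Table 1: Samples per machine on the complete graph, for $B/\sqrt m\le s\le B/2$ and $\varepsilon\le c\min\{\beta s^2,Ls\}$.

| Method | Samples | Source |
|---|---|---|
| Averaging gradients, accelerated | $O(n_C+\sqrt{\beta B^2/\varepsilon})$ | Wang et al. (2018) |
| Averaging iterates, all samples stored | $O(n_C)$ | Wang et al. (2018) |
| Best averaging scheme, fresh minibatches | $\Theta(n_L)$ | Theorem 2 |
| Any averaging scheme, $K\le cL^2s^2/\varepsilon^2$ | $\Omega(n_L)$ | Theorem 2 |
| Update (3), worst case over Lipschitz losses | $\widetilde\Theta(\sqrt{n_Cn_L})$ | Theorem 3 |

## 5 Comparison with consensus learning

If $S=0$ and the graph is connected, then $\Psi=LB/\sqrt{mn}$, and Theorem 1 recovers the rate of minibatch SGD. Here the two kinds of averaging agree, because all gradients are evaluated at a common point. For any fixed $S>0$ and $\beta$, however, the saving from averaging iterates falls to a constant factor as $\varepsilon\to0$. The saving $n_L/n_C$ from averaging gradients remains.

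**Scope of the results** Since (1) beats our lower bounds, some restriction on the algorithm is unavoidable. The limit on gradient stepsizes is part of this restriction: as $\delta\to0$, the combination $(1-\delta)w+\delta(w'-\frac\alpha\delta\nabla f(w'))$ tends to $w-\alpha\nabla f(w')$, which would simulate (1). As in Wang et al. (2018), all machines draw samples at the same rate. If idle machines draw none, our bounds concern parallel time. The hard instances have dimension polynomial in $mn$. Theorem 3 concerns the specific method (3), and we do not determine its sample complexity on other graphs.

## A The hard instance

Replacing $\ell(w,z)$ by $\ell(Bw,z)/(LB)$ reduces the problem to $L=B=1$, with smoothness $\beta B/L$ and dissimilarity $S/B$. This maps averaging schemes to averaging schemes. We use this normalization here and in Appendices B.1 and C.

**Lemma 4.** *Let $\phi_1,\dots,\phi_m$ be vectors, let $\delta_i>0$, and put $\varepsilon_i=\beta\delta_i^2$. Let $N_i$ be nonempty sets of machines. Suppose that, for all $i$:*

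*(i) $\|\phi_i\|,\delta_i\le\frac14\min\{1,1/\beta\}$, and $\sum_{j\ne k}\frac{a_{jk}}2\|\phi_j-\phi_k\|^2\le S^2$.*

*(ii) If $\pi_k\ge0$, $\sum_k\pi_k\le1$ and $\|\sum_k\pi_k\phi_k-\phi_i\|\le2\delta_i$, then $\sum_{k\in N_i}\pi_k\ge1/9$.*

*(iii) $\varepsilon_i^2|N_i|n\le2^{-24}$.*

*Put $A_i=2^{-14}/(\beta\varepsilon_i|N_i|)$. Then there is an instance on which every averaging scheme has error at least $\frac1{32m}\sum_i\varepsilon_i$, both in the minibatch model and in the buffer model with $K\le\min_iA_i$. In the minibatch model, conditions (ii) and (iii) may be replaced by*

*(iv) $\varepsilon_i^2+\delta_i^2\le1/(64n)$.*

*Proof.* **The loss.** Write $w=(u,v,x,y)$, where $u$ is a scalar, $v$ lies in the space of the $\phi_i$, and $x,y\in\mathbb R^D$ with $D=(mn)^2$. Define

$$H_i(w)=\max\Big\{\varepsilon_i(1-2u),\ \beta\delta_i\|(v-\phi_i,x)\|,\ \tfrac12\|y\|_\infty\Big\},$$

$$G_i(w)=\min_{w'}\ H_i(w')+\tfrac\beta2\|w-w'\|^2.$$

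Smoothing a maximum by infimal convolution is a standard device in lower bounds (Guzmán and Nemirovski, 2015). The function $G_i$ is nonnegative, convex, $\beta$-smooth and, by (i), $\frac12$-Lipschitz.

Let $h(q)=\frac\beta2\|q\|^2$ for $\|q\|\le2/\beta$, and $h(q)=2\|q\|-2/\beta$ otherwise. A sample of machine $i$ is $z=(i,\xi)$, with $\xi$ uniform on $\{\pm e_1,\dots,\pm e_D\}$. Its loss is

$$\ell(w,z)=\tfrac14\big[G_i(w)+h(v-\phi_i,\ x-\xi/\beta)-\langle\xi,y\rangle\big],\tag{4}$$

which is convex, $1$-Lipschitz and $\beta$-smooth.

By (i), the predictors $w_i^*=(\frac12,\phi_i,0,0)$ form a matrix in $\Omega$. They satisfy $G_i(w_i^*)=0$. The expectation of the $h$ term is a convex even function of $(v-\phi_i,x)$, so it is minimized at $w_i^*$. The linear term has mean zero. Hence $F_i(w)-F_i(w_i^*)\ge G_i(w)/4\ge0$. Keeping only the first term of $H_i$ gives

$$G_i(w)\ge\varepsilon_i(1-2u-2\delta_i^2)\ge\varepsilon_i/4\qquad\text{whenever }u\le1/4.$$

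With probability at least $1/2$, the $mn$ vectors $\xi_z$ lie on distinct coordinate axes. It suffices to prove that, on this event, every iterate has $u\le1/4$. The rest of the proof is deterministic.

**The gradient of $G_i$.** Let $w'$ attain the minimum defining $G_i(w)$. Then $\nabla G_i(w)=\beta(w-w')$ is a convex combination of subgradients of the terms of $H_i$ that are active at $w'$. Write $q=(v-\phi_i,x)$, and define $q'$ likewise. We have:

- $\nabla_uG_i\in[-2\varepsilon_i,0]$.
- $\nabla_qG_i=\gamma\beta q$ for some $\gamma\in[0,1]$, and $\|\nabla_qG_i\|\le\beta\delta_i$. Indeed, either $q'=0$ or $\beta(q-q')$ is a nonnegative multiple of $q'$.
- $\|\nabla_yG_i\|_1\le\frac12$, and each nonzero coordinate of $\nabla_yG_i$ has the same strict sign as that coordinate of $y$.

Thus steps never decrease $u$, and all iterates have $u\ge0$. Also, a coordinate of $y$ stays zero until a sample on its axis is used.

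Suppose $u\ge0$ and $\nabla_uG_i(w)\ne0$. Then the first term is active at $w'$ and $u'\ge u$, so $H_i(w')\le\varepsilon_i$. This gives $\|q'\|\le\delta_i$ and $\|y'\|_\infty\le2\varepsilon_i$. Since $w=w'+\nabla G_i(w)/\beta$, for every set $J$ of coordinates,

$$\|(v-\phi_i,x)\|\le2\delta_i,\qquad \sum_{j\in J}|y_j|\le2\varepsilon_i|J|+\frac1{2\beta}.\tag{5}$$

**The history of an iterate.** Absorb the factor $\frac14$ of (4) into the stepsize, so that gradient steps have $\alpha\le1/(2\beta)$. Give each local step a *stamp*. In the buffer model this is the current time, and in round $r$ of the minibatch model it is $t_r=b_1+\dots+b_{r-1}$.

We attach to each iterate a probability distribution $\pi$ on pairs (sample, stamp) and one null atom of stamp $0$. Let $\pi(z)$ be the total mass of sample $z$, and let $i(z)$ be its machine. We maintain

$$v=\sum_z\pi(z)\phi_{i(z)},\qquad x=\sum_zx_z\xi_z\quad\text{with}\quad\frac{\pi(z)}{2\beta}\le x_z\le\frac{\pi(z)}\beta.\tag{6}$$

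The initial iterate has all its mass on the null atom. A convex combination of iterates receives the same combination of their distributions, which preserves (6).

Consider a step $w\mapsto w^+$ on machine $i$, with stamp $t$ and sample weights $p_z$. Let $w^\circ$ be the point where the gradient is evaluated: $w^\circ=w$ for a gradient step and $w^\circ=w^+$ for a proximal step. For the moment, replace $h$ by $\frac\beta2\|\cdot\|^2$. With $\gamma$ evaluated at $w^\circ$ and $\theta=\alpha\beta(1+\gamma)$,

$$v^+=v+\theta(\phi_i-v^\circ),\qquad x^+=x+\theta\Big(\frac{\sum_zp_z\xi_z}{\beta(1+\gamma)}-x^\circ\Big).$$

Let $\tilde p$ give mass $p_z$ to $(z,t)$. For a gradient step, $\theta\le1$, and we set $\pi^+=(1-\theta)\pi+\theta\tilde p$. For a proximal step, we set $\pi^+=(\pi+\theta\tilde p)/(1+\theta)$. Both choices preserve (6).

At any point satisfying (6), we have $\|v-\phi_i\|\le1/(2\beta)$ and $\|x-\xi_z/\beta\|\le\sqrt2/\beta$. Such a point lies where $h$ is quadratic. The gradients at $w^\circ$ therefore agree, and the step just computed is the true step for (4).

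Let $\kappa$ be the mean stamp under $\pi$. It lies in $[0,n]$ and is linear under averaging. Every step satisfies

$$\kappa^+-\kappa=\theta(t-\kappa^\circ)\ge0,\qquad u^+-u\le2\alpha\varepsilon_i\le2\theta\delta_i^2.\tag{7}$$

We track the potential $P=u-\kappa/(8n)$.

**Short steps.** Call a step on machine $i$ *short* if it occurs in the buffer model or in a round with $b_r\le A_i$. Let $t$ be its stamp. The steps so far with stamps greater than $t-A_i$, including this one, have used at most $2A_i$ distinct samples of each machine. Indeed, the count is at most $K+A_i$ in the buffer model and at most $A_i+b_r$ in the minibatch model. Let $Z$ be the set of these samples that belong to machines in $N_i$.

Suppose the step increases $u$. Then (5) holds at $w^\circ$. By (6) and (ii), $\pi^\circ$ gives mass at least $1/9$ to the samples of machines in $N_i$. By Cauchy–Schwarz, (5) and (6),

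$$\pi^\circ(Z)\le\sqrt{|Z|}\cdot2\beta\|x^\circ\|\le\sqrt{2A_i|N_i|}\cdot4\beta\delta_i=2^{-9/2}<\frac1{18}.$$

So mass at least $1/18$ has stamp at most $t-A_i$, and $t-\kappa^\circ\ge A_i/18$. By (7) and (iii),

$$u^+-u\le\frac{36\delta_i^2}{A_i}(\kappa^+-\kappa)=36\cdot2^{14}\varepsilon_i^2|N_i|(\kappa^+-\kappa)\le\frac{\kappa^+-\kappa}{8n}.$$

Hence short steps never increase $P$. In the buffer model this gives $P\le0$ and $u\le1/8$ for all iterates, as required.

**Long rounds.** In the minibatch model, we show by induction that all iterates have $P\le t_{r+1}/(8n)$ after round $r$. Only machines with $b_r>A_i$ remain to be treated.

Fix such a machine, and let $Y=\sum_z\langle\xi_z,y\rangle$, summed over its current minibatch. Iterates from earlier rounds have $Y=0$. Since $\|\nabla_yG_i\|_1\le\frac12$, each step of this machine in this round satisfies

$$\alpha/2\le Y^+-Y\le3\alpha/2.$$

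If the step increases $u$, then (5) gives $Y^+\le\bar Y:=2\varepsilon_ib_r+2/\beta$. For a gradient step, this uses $\alpha\le1/(2\beta)$. By (7), the quantity

$$P-4\varepsilon_i\min\{Y,\bar Y\}$$

therefore never increases in a step. It is convex in $(w,\pi)$, so averaging cannot increase its maximum either. Every iterate of the machine in this round thus satisfies

$$P\le\frac{t_r}{8n}+4\varepsilon_i\bar Y=\frac{t_r}{8n}+8\varepsilon_i^2b_r+8\delta_i^2.\tag{8}$$

Since $b_r>A_i$, we have $\delta_i^2\le2^{14}\varepsilon_i^2|N_i|b_r$. By (iii), the last two terms of (8) sum to at most $b_r/(8n)$, which completes the induction.

The derivation of (8) is valid for any $b_r\ge1$. Under (iv), its last two terms are always at most $b_r/(8n)$, so the induction holds without treating short steps separately. In either case $u=P+\kappa/(8n)\le1/4$. □

## B Proof of Theorem 1

### B.1 The lower bound

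We may assume $1\le\beta\le\sqrt n$. For larger $\beta$, the instances for smoothness $\sqrt n$ remain admissible and cover all permitted steps, and they give the bound $\Omega(1/\sqrt n)$.

Taking $\phi_i=0$ and $\delta_i=1/(16\sqrt n)$ satisfies (i) and (iv) of Lemma 4. This gives error $\Omega(\beta/n)$. It remains to prove the bound $\Omega(\Psi)$.

Fix $\mathbf W\in\Omega$ attaining $\Psi$, and write $d_{ik}=\|w_i-w_k\|$. Define

$$r_i=\min\Big\{r>0:\ \beta r^2\sqrt{n\,|\{k:d_{ik}\le r\}|}\ge1\Big\},\qquad N_i=\{k:d_{ik}<r_i\}.$$

Then

$$r_i\le(\beta\sqrt n)^{-1/2}\le1/\beta,\qquad \beta^2r_i^4n|N_i|\le1,\qquad |r_i-r_k|\le d_{ik}.\tag{9}$$

The second inequality follows by letting $r$ increase to $r_i$. The third holds because the ball of radius $r_i+d_{ik}$ around $w_k$ contains the ball of radius $r_i$ around $w_i$.

**A partition of small cost.** We use the greedy rule of Mettu and Plaxton (2003). Process the machines in nondecreasing order of $r_i$, and make $i$ a center if $d_{ij}>2r_i$ for every earlier center $j$. Distinct centers $j,k$ then satisfy $d_{jk}>2\max\{r_j,r_k\}$. Every $i$ has a center $j(i)$ with $r_{j(i)}\le r_i$ and $d_{i,j(i)}\le2r_i$.

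If $d_{ij}\le r_j$ for some center $j$, that center is unique, and we assign $i$ to it. In this case $r_j\le2r_i$, since otherwise $j\ne j(i)$ and $d_{j,j(i)}\le r_j+2r_i<2r_j$. Assign every other $i$ to $j(i)$.

Now each member $i$ of the cluster $C$ with center $j$ has $d_{ij}\le2r_i$ and $r_j\le2r_i$. The cluster contains the closed ball of radius $r_j$, so $1/\sqrt{n|C|}\le\beta r_j^2\le4\beta r_i^2$. The mean of a cluster minimizes the sum of squared distances. Therefore

$$\Psi\le\frac{8\beta}m\sum_ir_i^2.\tag{10}$$

**The vectors $\phi_i$.** We combine Gaussian kernel embeddings across scales, in the spirit of Krauthgamer et al. (2005). For each scale $a\in\{2^j:j\in\mathbb Z\}$, choose unit vectors $\psi_{a,i}$ with $\langle\psi_{a,i},\psi_{a,k}\rangle=\exp(-d_{ik}^2/a^2)$. They exist because the Gaussian kernel is positive semidefinite, and they satisfy $\|\psi_{a,i}-\psi_{a,k}\|\le\sqrt2d_{ik}/a$. Set

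$$\chi_a(r)=\max\{0,\min\{r-a,4a-r\}\},\qquad \phi_i=\frac18\bigoplus_a\chi_a(r_i)\psi_{a,i},\qquad \delta_i=\frac{r_i}{288}.$$

Each $\phi_i$ has at most two nonzero blocks, so $\|\phi_i\|\le r_i/4$. The function $\chi_a$ is $1$-Lipschitz and at most $3a/2$. By (9), each block of $8(\phi_i-\phi_k)$ has norm at most $(1+\frac32\sqrt2)d_{ik}\le4d_{ik}$. At most four blocks are nonzero, so $\|\phi_i-\phi_k\|\le d_{ik}$. Together with (9), this proves (i). Condition (iii) follows from (9) and $288^{-4}<2^{-24}$.

For (ii), fix $i$ and the scale $a$ with $3a/2\le r_i<3a$. Let $\Lambda(v)=8\langle v_a,\psi_{a,i}\rangle$, where $v_a$ is the block of $v$ at scale $a$. Then

$$\Lambda(\phi_i)\ge\frac a2,\qquad \Lambda(\phi_k)\le\frac{3a}2\ \text{ for all }k,\qquad \Lambda(\phi_k)\le\frac{3a}2e^{-9/4}\le\frac a6\ \text{ for }k\notin N_i.$$

If $v=\sum_k\pi_k\phi_k$ is within $2\delta_i$ of $\phi_i$, it follows that

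$$\frac a3\le\frac a2-16\delta_i\le\Lambda(v)\le\frac{3a}2\sum_{k\in N_i}\pi_k+\frac a6.$$

This is (ii). Lemma 4 now gives error $\Omega(\frac\beta m\sum_ir_i^2)$, which is $\Omega(\Psi)$ by (10). □

### B.2 The upper bound

We use the stability of regularized empirical risk minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Let $\widehat F_i$ average $b$ fresh losses, and let $w=\operatorname{prox}_{\alpha\widehat F_i}(p)$ for a fixed $p$. Replacing one sample moves $w$ by at most $2\alpha L/b$. Consequently,

$$\mathbb E[F_i(w)-\widehat F_i(w)]\le\frac{2\alpha L^2}b,\qquad \mathbb E\|w-\mathbb Ew\|^2\le\frac{2\alpha^2L^2}b,\tag{11}$$

where the second bound follows from the Efron–Stein inequality. With $p=0$, $b=n$ and $\alpha=B\sqrt n/L$, one local step has error at most $B^2/(2\alpha)+2\alpha L^2/n=O(LB/\sqrt n)$. This also settles $n=1$. Assume now $n\ge2$, and put $n'=\lfloor n/2\rfloor$.

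**Choosing the partition.** The Gram matrices of the members of $\Omega$ form a compact convex set, and $\operatorname{cost}(\mathbf W,\mathcal P)$ is affine in the Gram matrix. By the minimax theorem, some distribution over partitions satisfies $\mathbb E_{\mathcal P}\operatorname{cost}(\mathbf W,\mathcal P)\le\Psi$ for all $\mathbf W\in\Omega$, in every dimension. Draw $\mathcal P$ from it.

**Training within a cluster.** Fix $C\in\mathcal P$, and write $\operatorname{avg}$ for the mean over $i\in C$. Let $F_C=\operatorname{avg}F_i$, let $x^*$ minimize $F_C$ on the ball of radius $B$, and put $\Delta(x)=F_C(x)-F_C(x^*)$.

Run $n'$ rounds of projected SGD on $F_C$, using one sample from each machine of $C$ per round. With a suitable constant stepsize at most $1/\beta$, the mean $x$ of the iterates satisfies

$$\mathbb E\Delta(x)=O\Big(\frac{LB}{\sqrt{n'|C|}}+\frac{\beta B^2}{n'}\Big)\tag{12}$$

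(Bubeck, 2015, Theorem 6.3, with gradient variance at most $L^2/|C|$). This is an averaging scheme, since each round averages local steps taken from a common point and then shrinks toward zero.

**Fine-tuning.** Machine $i$ draws $n'$ new samples and outputs $w_i=x-\nabla\widehat F_i(x)/\beta$. By smoothness,

$$\mathbb E[\operatorname{avg}F_i(w_i)\mid x]\le F_C(x)-\frac{\operatorname{avg}\|\nabla F_i(x)\|^2}{2\beta}+\frac{L^2}{2\beta n'}.\tag{13}$$

Let $\mathbf W^*$ minimize $F$ over $\Omega$. Put $\bar w=\operatorname{avg}w_i^*$ and $d_i=w_i^*-\bar w$. For any $y$ in the ball, smoothness, convexity and $\langle\nabla F_C(x^*),y-x^*\rangle\ge0$ give

$$\operatorname{avg}\|\nabla F_i(y)-\nabla F_i(x^*)\|^2\le2\beta\Delta(y).$$

In the inequality $F_i(w_i^*)\ge F_i(\bar w)+\langle\nabla F_i(\bar w),d_i\rangle$, write

$$\nabla F_i(\bar w)=\nabla F_i(x)+[\nabla F_i(x^*)-\nabla F_i(x)]+[\nabla F_i(\bar w)-\nabla F_i(x^*)].$$

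Applying $\langle g,d_i\rangle\ge-\|g\|^2/(2\beta)-\beta\|d_i\|^2/2$ to each of the three parts yields

$$\operatorname{avg}F_i(w_i^*)\ge F_C(x^*)-\Delta(x)-\frac{\operatorname{avg}\|\nabla F_i(x)\|^2}{2\beta}-\frac{3\beta}2\operatorname{avg}\|d_i\|^2.$$

Subtracting this from (13), the error on the cluster is at most

$$2\,\mathbb E\Delta(x)+\frac{3\beta}2\operatorname{avg}\|d_i\|^2+\frac{L^2}{2\beta n'}.$$

Now use (12) and $L^2/\beta\le\beta B^2$, weight the clusters by $|C|/m$, and average over $\mathcal P$. The total error is $O(\Psi+\beta B^2/n)$. □

## C Proof of Theorem 2

Take $c=2^{-36}$ and $\beta'=2^{14}\varepsilon/s^2$. The assumption on $\varepsilon$ gives $\beta'\le\beta$ and $\beta's\le1$. Every $\beta'$-smooth loss is $\beta$-smooth, and every permitted gradient stepsize is at most $2/\beta'$. We may therefore apply Lemma 4 with smoothness $\beta'$ and

$$\phi_i=\frac s4e_i,\qquad \delta_i=\frac s{16},\qquad N_i=\{i\}.$$

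Condition (i) follows from the definition of $s$. In (ii), the $i$-th coordinate alone forces $\pi_i\ge1/2$. We have $\varepsilon_i=64\varepsilon$, so (iii) holds whenever $n\le c/\varepsilon^2$. Finally, $A_i=2^{-34}s^2/\varepsilon^2\ge K$. For such $n$ the error is at least $2\varepsilon$ in both models. □

## D Proof of Theorem 3

Put $\omega=\sqrt{\alpha\eta}\in(0,1]$, and let a bar denote the mean over machines. On the complete graph $\lambda_m=m$, and all machines take their proximal step from the same point

$$p^t=\sum_k\mu_{ki}y_k^t=(1-\omega^2)\bar y^t.$$

### D.1 The lower bound

We may assume $n\le n_L$. We use three instances, all in dimension $\lceil mn_L\rceil^2$.

**The stepsize must be large.** Give machine $i$ the deterministic loss $\nu\|w-se_i\|$, where $\nu=4\varepsilon/s\le L$. The minimum of $F$ over $\Omega$ is zero. Every output lies within $\alpha\nu$ of $p^T$, and the triangle inequality gives $\frac1m\sum_i\|p^T-se_i\|\ge s/\sqrt2$. Thus $\varepsilon\ge\nu(s/\sqrt2-\alpha\nu)$, which implies $\alpha\ge s^2/(9\varepsilon)$.

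**There must be many rounds.** Give every machine the loss $\nu\|w-Be_1\|$, where $\nu=2\varepsilon/B\le L$. With $w^{-1}=0$, the common iterate satisfies

$$w^t=2(1-\omega)w^{t-1}-(1-\omega)^2w^{t-2}+f^t,\qquad \|f^t\|\le\alpha\nu.$$

Hence $w^T=\sum_{j=0}^{T-1}(j+1)(1-\omega)^jf^{T-j}$, and $\|w^T\|\le\alpha\nu T^2$. Error at most $\varepsilon$ requires $\|w^T\|\ge B/2$, so $T\ge B/(2\sqrt{\alpha\varepsilon})$.

**The minibatches must be large.** Let $\ell(w,\xi)=\frac L4\|w\|_\infty-\frac L2\langle\xi,w\rangle$, with $\xi$ a uniformly random signed basis vector. Then $F_i(w)=\frac L4\|w\|_\infty$. With probability at least $1/2$, all samples lie on distinct axes. On this event, $p^T$ vanishes on the axes of the last minibatch. Subgradients of $\|\cdot\|_\infty$ have $\ell_1$ norm at most one, so summing the optimality condition over that minibatch gives

$$\sum_\xi\langle\xi,w_i^T\rangle\ge\frac{\alpha L}2-\frac{\alpha L}4.$$

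Thus $\|w_i^T\|_\infty\ge\alpha L/(4b)$. The error is at least $\alpha L^2/(32b)$, so $b\ge\alpha L^2/(32\varepsilon)$.

Combining the three bounds,

$$n=bT\ge\frac{L^2B\sqrt\alpha}{64\,\varepsilon^{3/2}}\ge\frac{L^2Bs}{192\,\varepsilon^2}.\qquad\square$$

### D.2 The upper bound

It suffices to reach error $O(\varepsilon)$. Choose $\eta=\varepsilon/B^2$, choose $\tau$ so that $\alpha=s^2/\varepsilon$, and let $b=\lceil\alpha L^2/\varepsilon\rceil=O(L^2s^2/\varepsilon^2)$. Then $\omega=s/B\le1/2$.

As in Dinh et al. (2020), we view the averaged proximal step as a gradient step on a Moreau envelope. Put $h=(1-\omega^2)\alpha$ and $\mu=\omega^2/h\le2\varepsilon/B^2$. Define

$$Q(x)=\frac1m\sum_i\mathbb E\min_w\Big[\widehat F_i(w)+\frac{\|w-x\|^2}{2\alpha}\Big]+\frac\mu2\|x\|^2.$$

This function is $\mu$-strongly convex and $(1/h)$-smooth, and $\|\nabla Q(0)\|\le L$. Let $x^*$ be its minimizer and $Q^*$ its minimum. With $x^t=(1-\omega^2)\bar w^t$, update (3) becomes

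$$x^t=p^t-h(\nabla Q(p^t)+\zeta^t),\qquad p^{t+1}=x^t+\frac{1-\omega}{1+\omega}(x^t-x^{t-1}).$$

The noise $\zeta^t$ has conditional mean zero. By (11) and independence across machines, its conditional variance is at most $\sigma^2=2L^2/(bm)$.

We use the standard potential for Nesterov's method (see Bansal and Gupta, 2019). Let $z^0=0$ and $z^t=x^{t-1}+(x^t-x^{t-1})/\omega$, so that $p^{t+1}=(x^t+\omega z^t)/(1+\omega)$. Let

$$V_t=Q(x^t)-Q^*+\frac\mu2\|z^t-x^*\|^2.$$

A noiseless step satisfies $V_t\le(1-\omega)V_{t-1}$. The noise shifts $x^t$ by $-h\zeta^t$ and $z^t$ by $-h\zeta^t/\omega$. By smoothness, this adds at most $h\sigma^2$ in expectation. Since $V_0\le L^2/\mu$,

$$\mathbb EV_t\le(1-\omega)^t\frac{L^2}\mu+\frac{h\sigma^2}\omega,\qquad \frac{h\sigma^2}\omega\le\frac{2\varepsilon B}{ms}\le2\varepsilon.$$

Hence $\mathbb EV_{T-1}\le3\varepsilon$ for some $T=O(\frac Bs\log\frac{LB}\varepsilon)$. Smoothness and strong convexity give

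$$Q(p^T)-Q^*\le2\big(Q(x^{T-1})-Q^*\big)+\mu\|z^{T-1}-x^{T-1}\|^2\le6V_{T-1}.$$

By (11), $\mathbb EF(\mathbf W^T)\le\mathbb EQ(p^T)+2\varepsilon\le Q^*+20\varepsilon$.

Finally, a minimizer $\mathbf W^*$ of $F$ over $\Omega$ has $\frac1m\sum_i\|w_i^*-\bar w^*\|^2\le S^2/m^2\le s^2$. Therefore

$$Q^*\le Q(\bar w^*)\le F(\mathbf W^*)+\frac{s^2}{2\alpha}+\frac{\mu B^2}2\le F(\mathbf W^*)+2\varepsilon.$$

The number of samples per machine is $bT=O(\frac{L^2Bs}{\varepsilon^2}\log\frac{LB}\varepsilon)$. □
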